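\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\chrv}{CHR$^\vee$}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\tr}[1]{\lfloor #1\rfloor}

\title{A Finite Basis Theorem for Constraint Handling Rules\\ with Disjunction over Unary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constraint Handling Rules with Disjunction (\chrv) combines committed choice with search. Confluent programs are incremental: solving part of a query first does not change the answer.

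We prove a converse for constraints with at most one argument, which is a logical variable or a rational number. Suppose that an incremental solver returns finite multisets of solved queries, that parts of solved queries are solved, and that the solver respects substitution and sees numbers only through their order. Then it is the answer function of a finite \chrv\ program without auxiliary constraints. The solver may be partial and is not assumed to be computable. The theorem fails for binary constraints. It also fails if configurations with equivalent linear-logic readings are identified.

For propositional programs, terminating or not, we show that it is decidable whether every query has exactly one answer, although ``at least one'' and ``at most one'' are both undecidable. As an application, we decide the equivalence of confluent programs with arbitrary auxiliary constraints on a finite variable-free interface, provided that both answer all queries within that interface.
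\end{abstract}

\noindent\textbf{Keywords:} Constraint Handling Rules, Declarative Semantics, Confluence, Well-Quasi-Orders

\section{Introduction}

The user of a constraint solver sees a function from queries to answers. A semantic account of a solver language should say which functions these are, in terms that mention neither rules nor derivations. Such an account tells us what the language can express, and when a specification has an implementation at all.

\emph{Constraint Handling Rules} (CHR) \cite{Fru09} is a language for writing solvers as multiset rewrite rules. \emph{CHR with Disjunction} (\chrv) \cite{AS98} also lets a rule split a computation into independent branches. The choice of a rule is never undone, so programs are normally required to be confluent. Confluence makes a solver \emph{incremental}: when new constraints arrive, it can continue from its previous answer.

Betz and Fr\"uhwirth \cite{BF10} gave \chrv\ a semantics in \emph{linear logic} and identified two of its limits. Firstly, the logical reading of a program does not determine its answers. Secondly, logical equivalence of configurations, which they call \emph{congruence}, is coarser than operational equivalence. For instance, it identifies $S\vee S$ with $S$.

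In this article, we characterize the answers directly. We state four axioms on a partial function from queries to answers, the main one being incrementality. Our first result concerns constraints with at most one argument, over logical variables and ordered numbers, and answers without local variables. In this setting, \emph{every function that satisfies the axioms is computed by a finite \chrv\ program} (Theorem~\ref{thm:basis}). The axioms do not mention computability, and the program needs no auxiliary constraints. The result depends on the distinction drawn by Betz and Fr\"uhwirth: modulo congruence, three propositional symbols already admit uncountably many solvers.

Some solvers answer every query and yet have no terminating program. The classical tests for confluence and equivalence \cite{AFM99,AF99} do not apply to them. Our second result is that for propositional \chrv\ \emph{it is decidable whether every query has exactly one answer} (Theorem~\ref{thm:decide}). Existence of answers and uniqueness of answers, taken separately, are undecidable.

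Both results have consequences for unrestricted programs, because the axioms speak only about what is visible at an interface. We use them to eliminate auxiliary constraints behind unary interfaces, and to decide the equivalence of confluent programs that are total on a finite variable-free interface.

Sect.~\ref{sec:chr} recalls \chrv, and Sect.~\ref{sec:solvers} gives the axioms. Sect.~\ref{sec:basis} proves the finite basis theorem and shows its limits. Sect.~\ref{sec:decide} contains the decision procedure and Sect.~\ref{sec:app} the applications. Earlier work is discussed in Sect.~\ref{sec:related}, and Sect.~\ref{sec:conclusion} concludes.

\section{Constraint Handling Rules with Disjunction}\label{sec:chr}

In this section, we summarize the semantics $\omega_e^\vee$ of \cite{BF10} and fix the fragment that we characterize.

\subsection{Syntax and Operational Semantics}

A \emph{program} is a finite set of rules $H\Leftrightarrow G\mid B$. The head $H$ is a non-empty conjunction of user-defined constraints. The guard $G$ is a conjunction of built-in constraints, interpreted by a constraint theory $CT$. The body $B$ is built from both kinds of constraints by $\wedge$ and $\vee$. As $\omega_e^\vee$ has no propagation history, kept heads can be repeated in the body.

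States are taken modulo state equivalence, under which the multiplicities of user-defined constraints matter. Modulo equivalence, a \emph{configuration} $\bar S=S_1\vee\dots\vee S_k$ is a finite multiset of consistent disjunction-free states, its \emph{members}. We always count members with multiplicity and write $|\bar S|=k$. The empty configuration is $\varepsilon$. Conjunction distributes over $\vee$, and an inconsistent state is read as $\varepsilon$.

A transition $\mapsto$ picks a member that contains an instance of a head and entails the guard, and replaces that instance by the body. An \emph{answer} to $\bar S$ is an irreducible $\bar T$ with $\bar S\mapsto^*\bar T$. We use the following consequences of this definition freely.

\begin{property}[Independence and Monotonicity]
The derivations from $\bar S\vee\bar T$ are the interleavings of derivations from $\bar S$ and from $\bar T$. If $S\mapsto\bar T$ and $S\wedge U$ is consistent, with local variables renamed apart, then $S\wedge U\mapsto\bar T\wedge U$. If $S\wedge U$ is inconsistent, then $\bar T\wedge U=\varepsilon$.
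\end{property}

\subsection{Queries and Unary Programs}

We fix an \emph{interface} of $d$ user-defined symbols of arity at most one, and a finite non-empty set $F\subseteq\Q$ of constants. A \emph{term} is a variable or a rational number. The built-in constraints are $\doteq$, $<$, $\top$ and $\bot$, interpreted in $(\Q,<)$.

\begin{definition}[Query]
A \emph{query} is a consistent conjunction of interface constraints and equations, with all variables global. A term \emph{occurs} in a query if it is the argument of a user-defined constraint or is equated with a different term.
\end{definition}

\begin{definition}[Unary Program]
A program is \emph{unary} if it mentions only interface symbols and numbers from $F$, every variable of a rule occurs in its head, and $<$ occurs only in guards.
\end{definition}

Typical rules are $min(x)\wedge min(y)\Leftrightarrow x<y\mid min(x)$ and $throw(x)\Leftrightarrow x\doteq0\vee x\doteq1$. The transitions of a unary program on queries are $H\theta\wedge U\mapsto B\theta\wedge U$, where $\theta$ is a substitution and $U$ is a query whose equations entail $G\theta$. All resulting members are again queries. Note that an inequality is entailed only if both sides are bound to numbers.

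\begin{definition}[Determinate and Functional Programs]
A program $\bbP$ is \emph{determinate} if, whenever a query $S$ has an answer $\bar A$ and $S\mapsto^*\bar T$, we have $\bar T\mapsto^*\bar A$. We then put $\alpha_\bbP(S)=\bar A$ if this answer exists and all its members are queries. Otherwise $\alpha_\bbP(S)$ is undefined. A unary program is \emph{functional} if every query has exactly one answer.
\end{definition}

Determinacy says that no committed choice can lose or change an answer. Confluent programs are determinate. A unary program is functional if and only if every query has an answer and the program is confluent on configurations of queries.

\section{Incremental Solvers}\label{sec:solvers}

In this section, we describe answer functions without reference to programs.

A partial function $\alpha$ from queries to configurations of queries is extended by $\alpha(S_1\vee\dots\vee S_k)=\alpha(S_1)\vee\dots\vee\alpha(S_k)$, which is defined if all $\alpha(S_i)$ are. We write $\simeq$ if both sides are undefined or both are defined and equal. A query $S$ is \emph{solved} if $\alpha(S)=S$ and \emph{refuted} if $\alpha(S)=\varepsilon$. It is \emph{live} if it is not refuted. A \emph{symmetry} is a permutation of the variables together with an order automorphism of $\Q$ that fixes $F$ pointwise.

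\begin{definition}[Solver]\label{def:solver}
We call $\alpha$ a \emph{solver} if the following hold for all queries $S,T$:
\begin{enumerate}
\item \emph{(Solved Forms)} $\top$ and all members of $\alpha(S)$ are solved. If $S\wedge T$ is a solved query, then so is $S$.
\item \emph{(Incrementality)} If $\alpha(S)$ is defined, then $\alpha(S\wedge T)\simeq\alpha(\alpha(S)\wedge T)$.
\item \emph{(Substitution)} If the variable $x$ does not occur in $S$, then $\alpha(S\wedge x\doteq t)\simeq\alpha(S)\wedge x\doteq t$ for every term $t$.
\item \emph{(Genericity)} $\alpha(\pi S)\simeq\pi\alpha(S)$ for every symmetry $\pi$.
\end{enumerate}
\end{definition}

Every term of $\alpha(S)$ occurs in $S$ or belongs to $F$. Any other term could be moved to infinitely many terms by symmetries that fix $S$, and all of these would occur in $\alpha(S)$.

Choose a representative in each class of equated terms of a query $S$, taking the number if there is one. Then $S=s\wedge E$, where $s$ has no equations and $E$ binds the other variables to their representatives. We call $s$ the \emph{equation-free part} of $S$. By Substitution,
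\begin{equation}\label{eq:free}
\alpha(S)\simeq\alpha(s)\wedge E,
\end{equation}
and $E$ is consistent with every member of $\alpha(s)$. In particular, $S$ is solved, or refuted, exactly if $s$ is. If all symbols are nullary, a solver is thus simply a partial function on multisets of symbols that satisfies the first two axioms.

\begin{proposition}[Soundness of the Axioms]\label{prop:sound}
Let $\bbP$ be a determinate program whose numbers belong to $F$. It may use local variables and auxiliary symbols of any arity. Then $\alpha_\bbP$ is a solver.
\end{proposition}
\begin{proof}
The solved queries are the irreducible ones. Hence the first axiom follows from monotonicity and the fact that heads are non-empty. For the second, we have $S\wedge T\mapsto^*\alpha_\bbP(S)\wedge T$, and by determinacy both sides have the same answers. For the third, binding a variable that does not occur in $S$ neither enables nor disables any later transition. For the fourth, symmetries preserve the transition relation.
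\end{proof}

\begin{example}\label{ex:loop}
Let $a,b$ be nullary. Let $\top$, $a$, $b$ and $a\wedge b$ be solved, let $\alpha(a\wedge a)=\alpha(b\wedge b)=a\wedge b$, and let all larger queries be refuted. This is a total solver. Any program for it, even one with auxiliary constraints, admits the cycle
\[
a\wedge a\wedge b\ \mapsto^+\ a\wedge b\wedge b\ \mapsto^+\ a\wedge a\wedge b .
\]
So no terminating program computes $\alpha$. Moreover, it does not suffice to take one rule $s\Leftrightarrow\alpha(s)$ for each minimal unsolved query $s$.
\end{example}

\section{Completeness of \chrv\ for Incremental Solvers}\label{sec:basis}

In this section, we fix a solver $\alpha$ and construct a program for it. Since the program need not terminate, we cannot orient its rules by a global order. Instead, we steer each query towards one member of its answer. A step will either produce two live branches, each with a smaller answer, or come closer to the chosen member. The main difficulty is to ensure that the branch which comes closer is not refuted.

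\subsection{The Rules of a Solver}

Let $s$ be an unsolved equation-free query, and let $\bar T$ be $s$ or, if defined, $\alpha(s)$. By $s\Leftrightarrow\bar T$ we denote the following unary rule. Its head is $s$ and its body is $\bar T$ (or $\bot$ if $\bar T=\varepsilon$), with each number outside $F$ replaced by a new variable. Its guard lists all strict inequalities that hold among these numbers and the elements of $F$.

As $F\neq\emptyset$, the new variables can only match numbers of the same order type. Hence the transitions of the rule are
\[
(\pi s)\theta\wedge U\ \mapsto\ (\pi\bar T)\theta\wedge U
\]
for symmetries $\pi$, substitutions $\theta$ and queries $U$.

\begin{lemma}[Soundness of the Rules]\label{lem:rules}
If a query $S$ has a transition $S\mapsto\bar S'$ by such a rule, then $S$ is unsolved and $\alpha(S)\simeq\alpha(\bar S')$.
\end{lemma}
\begin{proof}
We may choose $\pi$ so that the variables $\bar x$ of $\pi s$ are fresh. Let $E$ be $\bar x\doteq\bar x\theta$. Then $S\wedge E=\pi s\wedge U\wedge E$ and $\bar S'\wedge E=\pi\bar T\wedge U\wedge E$. If $S$ were solved, then so would be $S\wedge E$, $\pi s$ and $s$. Genericity and Incrementality give $\alpha(S\wedge E)\simeq\alpha(\bar S'\wedge E)$. By Substitution, $\alpha(S)\wedge E\simeq\alpha(\bar S')\wedge E$. As $\bar x$ occurs only in $E$, we can drop $E$.
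\end{proof}

\subsection{The Structure of Live Queries}

We regard nullary constraints as having a dummy argument $*$. A \emph{frame} of a query $t$ is a finite set $A$ of terms, together with $*$, that contains $F$ and all terms occurring in $t$. The equations of $t$ partition $A$ into \emph{cells}, each containing at most one number. The \emph{column} $t(y)\in\N^d$ of a cell $y$ counts, for each symbol, the constraints of $t$ with argument in $y$.

We distinguish finitely many \emph{sorts}. Each element of $F\cup\{*\}$ is a sort of its own, each maximal interval of $\Q\setminus F$ is a sort, and the variables form one sort. A cell has the sort of its number if it has one, and otherwise the common sort of its elements.

Write $t\preceq t'$ if the cells of $t$ with non-zero column can be mapped injectively to cells of $t'$, preserving sorts and the order of numbers, and without decreasing any column. For the equation-free parts $s,s'$, this means that $s'=\pi s\wedge u$ for some $\pi$ and $u$. Hence the refuted queries and the unsolved queries are both upward closed.

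By Dickson's lemma and Higman's lemma \cite{Hig52}, well-quasi-orders are closed under finite products and under forming words with the embedding order. Thus $\preceq$ is a well-quasi-order. We fix finite sets $\mathcal Z$ and $\mathcal U$ of equation-free queries whose upward closures are the refuted and the unsolved queries, respectively.

Let $K\ge1$ bound the number of constraints in each element of $\mathcal Z$. The \emph{truncation} $\tr v$ of a vector replaces all entries above $K$ by $K$. Define $\preceq_K$ like $\preceq$, but comparing truncated columns. If $z\in\mathcal Z$ and $z\preceq t\preceq_K t'$, then $z\preceq t'$. Therefore:
\begin{equation}\label{eq:live}
\text{if } t\preceq_K t' \text{ and } t' \text{ is live, then } t \text{ is live.}
\end{equation}

A \emph{twin} of a cell of variables is a new variable. A twin of a cell with number $a\notin F$ is a new number above $a$ and below all larger numbers of the frame. A twin has the sort of its cell.

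\begin{lemma}[Doubling]\label{lem:double}
There is a bound $L$ with the following property. Every live query $t$, with any frame, has a set $M$ of at most $L$ cells, including those of $F\cup\{*\}$, such that $t$ stays live when all cells $y\notin M$ simultaneously receive a twin with column $t(y)$.
\end{lemma}
\begin{proof}
List the cells with numbers in increasing order, followed by the other cells. Record the sort and the truncated column of each. This gives a word over a fixed finite alphabet. Call the set of scattered subwords of length at most $K$ the \emph{profile} of a word. Whether $z\preceq t$ for some $z\in\mathcal Z$ depends only on the profile.

Reading the word from left to right, let $M$ consist of the cells at which the profile of the prefix grows. The number $L$ of words of length at most $K$ bounds $|M|$. The cells of $F\cup\{*\}$ belong to $M$, because their letters occur only once.

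The profile of $wc$ is determined by the letter $c$ and the profile of $w$. So if $w$ and $wc$ have the same profile, then $wcc$ has it too. By induction on prefixes, doubling all letters outside $M$ preserves the profile. The doubled word describes the query with twins.
\end{proof}

\subsection{Links}

We now single out the members of an answer towards which a query can safely be steered. They are those that tolerate more of whatever the query has in abundance.

\begin{definition}[Link]
Let $s$ be an equation-free query with frame $A$, and let $F\cup\{*\}\subseteq M\subseteq A$ with $|M|\le L$. The \emph{surplus} $e(s,A,M)$ is the equation-free query consisting of
\begin{enumerate}
\item $K$ copies of each constraint that occurs at least $K$ times in $s$, and
\item a twin $x^+$ with column $s(x)$ for each $x\in A\setminus M$.
\end{enumerate}
The tuple $(s,A,M,n)$ is a \emph{link} from $s$ if $n$ is a member of $\alpha(s)$ and $n\wedge e(s,A,M)$ is live. We call the cells of $n$ in the frame $A$ \emph{blocks}. For a block $y$, let
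\[
\delta(y)=n(y)-\sum_{x\in y}s(x)\in\mathbb Z^d .
\]
The \emph{gap} of the link is $|A|+\sum_y\|\delta(y)\|_1$.
\end{definition}

\begin{lemma}[Existence of Links]\label{lem:exist}
If $s$ is equation-free and $\alpha(s)$ is defined and non-empty, then there is a link from $s$.
\end{lemma}
\begin{proof}
Take any frame $A$, take $M$ from Lemma~\ref{lem:double}, and let $e=e(s,A,M)$. The first part of $e$ changes no truncated column of $s$, so $s\wedge e$ is live by (\ref{eq:live}). As $\alpha(s\wedge e)\simeq\alpha(\alpha(s)\wedge e)$, some member of $\alpha(s)\wedge e$ is live.
\end{proof}

\begin{definition}[Containment of Links]
A link $(s_0,A_0,M_0,n_0)$ with differences $\delta_0$ \emph{lies in} a link $(s,A,M,n)$ if:
\begin{enumerate}
\item[(a)] $A_0\subseteq A$ and $M_0=M$.
\item[(b)] The blocks of $n_0$ are the non-empty sets $y_0=y\cap A_0$, for blocks $y$ of $n$. Each such $y_0$ has the sort of $y$.
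\item[(c)] For $x\in A_0$, we have $s_0(x)\le s(x)$ and $\tr{s_0(x)}=\tr{s(x)}$.
\item[(d)] For each block $y_0$, we have $n_0(y_0)\le n(y)$, and each entry of $\delta_0(y_0)$ lies between $0$ and the corresponding entry of $\delta(y)$.
\end{enumerate}
\end{definition}

\begin{lemma}[Basis of Links]\label{lem:wqo}
There is a finite set $\mathcal B$ of links from unsolved queries such that, for every link $\lambda$ from an unsolved query, $\pi\lambda_0$ lies in $\lambda$ for some $\lambda_0\in\mathcal B$ and some symmetry $\pi$.
\end{lemma}
\begin{proof}
We encode links in three levels.
\begin{itemize}
\item The code of $x\in A$ consists of its sort, whether $x\in M$, and $\tr{s(x)}$, all compared by equality, and of $s(x)$, compared componentwise.
\item The code of a block $y$ consists of its sort, compared by equality, of $n(y)$ and the positive and negative parts of $\delta(y)$, compared componentwise, and of the word of the codes of its elements.
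\item The code of a link consists of $|M|$, compared by equality, and of the word of the codes of its blocks, where blocks with numbers come first, in increasing order.
\end{itemize}
Words are compared by embedding. Equality is used only on finite sets, so the codes are well-quasi-ordered. Among the links from unsolved queries, choose a finite set $\mathcal B$ such that the code of each of them dominates the code of an element of $\mathcal B$.

An embedding of codes yields an injection $A_0\to A$ that preserves sorts and the order of numbers. It therefore extends to a symmetry. It preserves and reflects both being in the same block and being in the distinguished set. As $|M_0|=|M|$, it maps $M_0$ onto $M$. The remaining conditions are read off the codes.
\end{proof}

The next lemma is the core of the argument.

\begin{lemma}[Progress]\label{lem:progress}
Let $(s_0,A_0,M_0,n_0)$ lie in $\lambda=(s,A,M,n)$, where $s_0$ is unsolved. Write $s=s_0\wedge u$ and let $r=n_0\wedge u$.
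\begin{enumerate}
\item The query $r$ is live.
\item If $n$ is a member of $\alpha(r)$, then there is a link from the equation-free part of $r$ whose gap is smaller than that of $\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $t=n\wedge e(s,A,M)$, which is live. Its cells are the blocks $y$ and the twins $x^+$. We have $n(y)\le t(y)$ and $t(x^+)=s(x)$. Moreover:
\begin{equation}\label{eq:big}
\text{if } x\in y \text{ and an entry of } s(x) \text{ is at least } K,\text{ so is that entry of } t(y).
\end{equation}
The cells of $r$ in the frame $A$ are the blocks $y_0$ of $n_0$, which we call \emph{inner}, and the singletons $x\in A\setminus A_0$, which we call \emph{outer}. An outer $x$ is not in $M$, by (a). So it has a twin, and $r(x)=s(x)=t(x^+)$.

For an inner cell, $r(y_0)=n_0(y_0)+\sum_{x\in y_0}u(x)$. By (c), $u(x)$ is non-zero only in entries where $s(x)$ is at least $K$. Together with (d) and (\ref{eq:big}), this gives
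\begin{equation}\label{eq:inner}
\tr{r(y_0)}\le\tr{t(y)}.
\end{equation}

\emph{Part 1.} Map each inner cell $y_0$ to $y$ and each outer cell $x$ to $x^+$. This map is injective and preserves sorts. It preserves order, since each number goes to itself or to its twin. Hence $r\preceq_K t$, and $r$ is live.

\emph{Part 2.} Let $A'$ be the set of representatives of the cells of $r$, and write $r=s'\wedge E$ accordingly. By (\ref{eq:free}), $n=n'\wedge E$ for a member $n'$ of $\alpha(s')$. The cells of $n'$ in the frame $A'$ are the sets $y\cap A'$, with the sorts and columns of the blocks $y$.

Apply Lemma~\ref{lem:double} to $t$, with the frame consisting of $A$ and the twins $x^+$. We obtain a set $M_t$ of cells and a live query $\hat t$ with twins for all other cells. Let $M'$ consist of the representatives of those inner cells $y_0$ for which $y\in M_t$. Then $|M'|\le L$ and $F\cup\{*\}\subseteq M'$.

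We show $n'\wedge e(s',A',M')\preceq_K\hat t$ by the following map.
\begin{itemize}
\item The cell $y\cap A'$ goes to $y$. Its column exceeds $n(y)$ only in entries where some cell of $r$ inside $y$ reaches $K$. In these entries $t(y)$ reaches $K$, by (\ref{eq:inner}) for an inner cell and by (\ref{eq:big}) for an outer one.
\item The twin of an outer cell $x$ goes to $x^+$, which has the same column.
\item The twin of the representative of an inner cell $y_0$ with $y\notin M_t$ goes to the twin of $y$ in $\hat t$. Here (\ref{eq:inner}) applies.
\end{itemize}
This map is injective and preserves sorts. It fixes the numbers of $A$. Each of them has at most one twin in $e(s',A',M')$, and the image of that twin lies above it and below all larger numbers of $A$. So order is preserved as well. By (\ref{eq:live}), $(s',A',M',n')$ is a link.

Its difference at $y\cap A'$ is $\delta(y)-\delta_0(y_0)$ if $y$ meets $A_0$, and $\delta(y)$ otherwise. Let $k$ be the number of blocks of $n_0$. Then $|A'|=|A|-(|A_0|-k)$. By (d), the gap has decreased by
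\[
(|A_0|-k)+\sum_{y_0}\|\delta_0(y_0)\|_1 .
\]
If this were zero, we would have $n_0=s_0$. But $n_0$ is solved and $s_0$ is not.
\end{proof}

\subsection{The Finite Basis Theorem}

\begin{lemma}[Derivability of Answers]\label{lem:derive}
Suppose that a program contains $z\Leftrightarrow\bot$ for all $z\in\mathcal Z$, and $s_0\Leftrightarrow\alpha(s_0)$ for all $(s_0,A_0,M_0,n_0)\in\mathcal B$. Then $S\mapsto^*\alpha(S)$ whenever $\alpha(S)$ is defined.
\end{lemma}
\begin{proof}
We use induction on $k=|\alpha(S)|$. By (\ref{eq:free}) and monotonicity, the claim for a query follows from the claim for its equation-free part $s$. If $k=0$, a rule $z\Leftrightarrow\bot$ applies. If $k>0$, there is a link $(s,A,M,n)$ by Lemma~\ref{lem:exist}, and we use a second induction on its gap.

If $s$ is solved, there is nothing to show. Otherwise Lemma~\ref{lem:wqo} provides a link $(s_0,A_0,M_0,n_0)$ that lies in ours and is the image of an element of $\mathcal B$ under a symmetry. We obtain a transition
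\[
s=s_0\wedge u\ \mapsto\ \alpha(s_0)\wedge u .
\]
By Incrementality, $\alpha$ is defined on all members of the result, and their values add up to $\alpha(s)$. By Lemma~\ref{lem:progress}, the member $r=n_0\wedge u$ is live.

If a second member is live, then all these values have fewer than $k$ members, and the first induction applies to each. Otherwise the remaining members are removed by rules $z\Leftrightarrow\bot$, and $\alpha(r)=\alpha(s)$. Then Lemma~\ref{lem:progress} yields a link with a smaller gap, and the second induction gives $r\mapsto^*\alpha(r)$.
\end{proof}

\begin{theorem}[Finite Basis]\label{thm:basis}
Over an interface of arity at most one, a partial function $\alpha$ is a solver if and only if $\alpha=\alpha_\bbP$ for a determinate unary program $\bbP$. The total solvers are exactly the answer functions of functional programs. In particular, every solver is partial computable.
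\end{theorem}
\begin{proof}
One direction is Proposition~\ref{prop:sound}. For the other, let $\bbP$ consist of the rules of Lemma~\ref{lem:derive} and the rules $s\Leftrightarrow s$ for $s\in\mathcal U$. The latter make every unsolved query reducible. By Lemma~\ref{lem:rules}, solved queries are irreducible and all transitions preserve $\alpha$.

So if $\bar A$ is an answer to $S$, then $\alpha(S)=\alpha(\bar A)=\bar A$. Conversely, let $\alpha(S)$ be defined and $S\mapsto^*\bar T$. Then $\alpha(\bar T)=\alpha(S)$, and Lemma~\ref{lem:derive} gives $\bar T\mapsto^*\alpha(S)$, which is irreducible. Hence $\bbP$ is determinate and $\alpha_\bbP=\alpha$. Finally, a determinate unary program is functional exactly if its answer function is total.
\end{proof}

\subsection{Congruence and Arity}

The first induction in Lemma~\ref{lem:derive} counts branches, which the linear-logic semantics cannot do. Two configurations of propositional states are congruent in the sense of \cite{BF10} exactly if they have the same \emph{set} of members.

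\begin{proposition}[Limits of the Theorem]\label{prop:limits}
There are uncountably many total solvers, and hence non-computable ones, in each of the following settings:
\begin{enumerate}
\item There are three nullary symbols, and Def.~\ref{def:solver} is read modulo congruence.
\item There is one binary symbol, and configurations are multisets as before.
\end{enumerate}
\end{proposition}
\begin{proof}
In each case we construct distinct solvers for the sets $\Sigma\subseteq\{2,3,\dots\}$.

1. We write conjunctions of the symbols $a,b,c$ multiplicatively. Let $c$ and all $a^k$ and $b^k$ be solved, and let all other queries containing $c$ be refuted. For $i,j\ge1$, let $\alpha(a^ib^j)$ consist of $a^{i+j}$, of $b^{i+j}$, and of $c$ if $i+j\in\Sigma$.

Only Incrementality for $S=a^ib^j$ and $T\ne\top$ needs checking. If $T$ contains $c$, both sides are empty. Otherwise $cT$ is refuted, and $a^{i+j}T$ and $b^{i+j}T$ have the size of $ST$. At least one of the two contains both $a$ and $b$, so its value is $\alpha(ST)$. The value of the other is a subset of $\alpha(ST)$.

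2. Let $C_k=p(x_1,x_2)\wedge p(x_2,x_3)\wedge\dots\wedge p(x_k,x_1)$. Refute all queries $C_k\theta\wedge U$ with $k\in\Sigma$, and let all others be solved. The axioms hold because refuted queries stay refuted under conjunction, and refutation is unaffected by symmetries and by binding unused variables. The only non-empty closed walk in a directed cycle that repeats no edge is the whole cycle. Hence $C_k$ is refuted exactly if $k\in\Sigma$.
\end{proof}

\section{Deciding Functionality}\label{sec:decide}

In this section, programs are \emph{propositional}: all symbols are nullary, and the only built-in constraints are $\top$ and $\bot$. States are then vectors in $\N^d$. A rule is a pair $(l,p)$ of a non-zero vector and a finite multiset of vectors. Together with $u\in\N^d$, it determines the \emph{step} $l+u\mapsto p+u$, where $u$ is added to every member of $p$.

\subsection{Petri Nets and Congruences}

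A \emph{Petri net} is a finite set of pairs $(v,v')$ of vectors, which fire as $v+u\to v'+u$. In this section, a \emph{congruence} is an equivalence on $\N^d$ that is compatible with addition. We call a set or relation \emph{Presburger} if it is given by a formula of Presburger arithmetic, whose theory is decidable. We quote three results.

\begin{theorem}\label{thm:quoted}
\begin{enumerate}
\item {\upshape\cite{May84}} Given a net and a Presburger relation $R$, it is decidable whether $v\to^*v'$ for some $(v,v')\in R$.
\item {\upshape\cite{JL24}} Given a net and Presburger sets $X,Y$, it is decidable whether every vector reachable from $X$ can reach $Y$.
\item {\upshape\cite{Red65,ES69}} Every congruence on $\N^d$ is finitely generated and Presburger.
\end{enumerate}
\end{theorem}

Item 1 is the usual variant of reachability: generate a pair of $R$ in two copies of the places, run the net on the first copy, and then empty both copies in step.

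The two presentations in item 3 can be computed from each other. Given a formula, take the minimal vectors that are not lexicographically least in their class, and pair each with the least vector of its class. These finitely many pairs generate the congruence, by lexicographic induction. Given generators, search for a formula defining a congruence that contains them and whose own generators follow from them.

\subsection{Four Necessary Conditions}

Fix a propositional program. Call $s$ \emph{refuted} if $s\mapsto^*\varepsilon$, and \emph{live} otherwise. Let $Z_0=\emptyset$, and let $Z_{i+1}$ consist of the sources of steps whose members all lie in $Z_i$. This ascending chain of upward closed Presburger sets stabilizes at the set of refuted states. So we can compute that set, and a bound $K$ such that membership depends only on the truncation $\tr s$ at $K$.

The \emph{weight} of a configuration is the number of its live members. It never decreases along a derivation. A step is a \emph{move} if its result has weight one, and a \emph{split} if its result has weight at least two. Our first condition is:
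\begin{enumerate}
\item[(C1)] Steps from refuted states produce only refuted members.
\end{enumerate}

Assume (C1). Let the net $\mathcal N$ contain $(l+u,t+u)$ for each rule $(l,p)$, each member $t$ of $p$, and each minimal $u$ such that the other members of $p+u$ are refuted. Its firings connect live states with live states and refuted states with refuted states. On live states, they are exactly the moves, leading to the live member. Let $\approx$ be the congruence generated by $\mathcal N$.

For classes $c,c'$ of live states, write $c\succ c'$ if a split with source in $c$ has a live member in $c'$. The remaining conditions are:
\begin{enumerate}
\item[(C2)] In $\mathcal N$, every state can reach a state that is refuted, irreducible, or the source of a split.
\item[(C3)] No irreducible state is $\approx$-equivalent to another irreducible state or to the source of a split.
\item[(C4)] There is no infinite chain $c_0\succ c_1\succ\cdots$.
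\end{enumerate}

\begin{lemma}\label{lem:conditions}
The conjunction of (C1)--(C4) is decidable. It holds for functional programs, and it implies that every state has an answer.
\end{lemma}
\begin{proof}
\emph{Decidability.} Conditions (C1) and (C3) are Presburger sentences, and (C2) is an instance of Theorem~\ref{thm:quoted}.2.

For (C4), let $\mathcal N'$ consist of $\mathcal N$, its reverse, and all $(l,t)$ where $(l,p)$ is a rule and $t$ is a member of $p$. In $\mathcal N'$, refuted states reach only refuted states. A firing between live states stays in a class or descends along $\succ$. We claim that (C4) fails exactly if there are a split $l+u\mapsto p+u$, a member $t$ of $p$ and a vector $w$ such that
\[
\tr{u+w}=\tr u\qquad\text{and}\qquad t+u\to^*l+u+w\ \text{ in }\mathcal N'.
\]
An infinite chain yields an infinite sequence of splits, each with a live member equivalent to the next source. By Dickson's lemma, two of them are related as required. Conversely, for all $k$ we have $\tr{u+kw}=\tr u$. So $l+u+kw\mapsto p+u+kw$ is a split, and its source is live. Its member $t+u+kw$ reaches the source of the next such split, necessarily through live states. This gives an infinite chain. The claimed criterion is decidable by Theorem~\ref{thm:quoted}.1.

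\emph{Necessity.} In a functional program, steps preserve the answer $\alpha(s)$, which is non-empty exactly for live states. This gives (C1) and shows that $\alpha$ is constant on classes. For (C2), follow the live member in a derivation of the answer up to the first split, if there is one. An irreducible state is its own answer, whereas $|\alpha(s)|\ge2$ at the source of a split. This gives (C3). Finally, $|\alpha|$ decreases along $\succ$, which gives (C4).

\emph{Existence of answers.} Refuted members can be removed. By (C2), a live state moves to an irreducible state or to the source of a split. In the second case, induction along $\succ$ applies to the live members.
\end{proof}

\subsection{Certificates for Uniqueness}

Assume (C1)--(C4). A \emph{peak} is a pair of splits with $\approx$-equivalent sources. We need finitely many checks which show that the two sides of every peak have the same answer. Joining minimal peaks is not enough for an induction along $\succ$, because added constraints may refute a branch and turn a split into a move. We therefore record the directions in which a split survives.

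For $J\subseteq\{1,\dots,d\}$, let $\N^J$ be the set of vectors supported in $J$. A state $m$ is \emph{$J$-persistent} if $m+v$ is live for all $v\in\N^J$.

\begin{definition}[Bridge]
A \emph{bridge} consists of a peak $l+u\mapsto p+u$, $l'+u'\mapsto p'+u'$, a configuration $q$, and sets $J,J'$ of coordinates. Writing $g=l+u$, we require:
\begin{enumerate}
\item[(B1)] $p+u\mapsto^*q$ and $p'+u'\mapsto^*q$.
\item[(B2)] For each $I\in\{J,J'\}$, the configuration $q$ has two $I$-persistent members.
\item[(B3)] For each $I\in\{J,J'\}$, consider the congruence $g+v\approx g+v'$ on vectors $v,v'\in\N^I$. For each of its computed generators $(v,v')$, the configurations $q+v$ and $q+v'$ have a common reduct.
\end{enumerate}
The bridge \emph{covers} the peak given by the same two rules and the vectors $u+w$, $u'+w'$ if $w\in\N^J$, $w'\in\N^{J'}$, and
\[
g+w\approx g+b\approx g+w'\quad\text{for some }b\in\N^{J\cap J'}.
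\]
\end{definition}

Bridges can be effectively enumerated. Whether finitely many given bridges cover all peaks is a Presburger sentence.

\begin{lemma}[Soundness of Bridges]\label{lem:bsound}
If every peak is covered by a bridge, then the program is functional.
\end{lemma}
\begin{proof}
Irreducible states are live, so by (C1) a refuted state has only the answer $\varepsilon$. We show by induction along $\succ$ that all states of a live class $c$ have one and the same answer.

If $c$ contains an irreducible state, then by (C3) no split starts in $c$, and that state is the only possible answer. Otherwise every derivation of an answer from $c$ passes through a split with source in $c$.

Call a configuration \emph{proper} if it is derivable from a state of $c$ and has weight at least two. Its live members lie in classes below $c$, so it has exactly one answer. By Lemma~\ref{lem:conditions}, two proper configurations with a common reduct have the same answer.

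It remains to compare two splits with sources in $c$. Take a bridge that covers them, with $w,b,w'$ as above. There is a sequence $w=v_0,\dots,v_k=b$ in $\N^J$ whose consecutive pairs are translates of generators in (B3), in either direction. Each $g+v_i$ lies in $c$ and derives $q+v_i$, which is proper by (B2). By (B3) and monotonicity, consecutive configurations have a common reduct. So $q+w$ and $q+b$ have the same answer. The same argument in $\N^{J'}$ applies to $q+b$ and $q+w'$. By (B1), the results of the two splits derive $q+w$ and $q+w'$, respectively.
\end{proof}

\begin{lemma}[Completeness of Bridges]\label{lem:bcomplete}
If the program is functional, then finitely many bridges cover all peaks.
\end{lemma}
\begin{proof}
Suppose not. Enumerate the bridges, and choose peaks $\rho_1,\rho_2,\dots$ such that the first $j$ bridges do not cover $\rho_j$. We obtain a contradiction by finding one bridge that covers $\rho_j$ for infinitely many $j$.

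Let $\alpha$ be the answer function. With $q=\alpha(g)$, conditions (B1) and (B3) hold for every peak and all $J,J'$, because $\alpha$ is constant on classes. So only (B2) and the covering condition need attention.

Passing to a subsequence, we may assume that all $\rho_j$ use the same rules $(l,p)$ and $(l',p')$, with vectors $u_j$ and $u'_j$ whose coordinates are each constant or strictly increasing. Let $I$ and $I'$ be the respective sets of increasing coordinates, and let $H=I\cup I'$. Put $g_j=l+u_j$ and $q_j=\alpha(g_j)$. For $i<j$, put $w_{ij}=u_j-u_i$ and $w'_{ij}=u'_j-u'_i$. As $\rho_i$ and $\rho_j$ are peaks,
\begin{equation}\label{eq:swap}
g_j=g_i+w_{ij}\approx g_i+w'_{ij},
\quad\text{and hence}\quad
g_i+2kw_{ij}\approx g_i+k(w_{ij}+w'_{ij})\ \text{ for all }k.
\end{equation}

Live states are downward closed. So $m$ is $J$-persistent as soon as $m+v$ is live for a sequence of vectors $v$ that tend to infinity in all coordinates of $J$. Furthermore, $m+v$ is live exactly if $\alpha(m)+v$ has a live member. By the pigeonhole principle, $m$ is thus $J$-persistent exactly if some member of $\alpha(m)$ is.

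For all $j>i$, the configuration $p+u_i+w_{ij}$ has two live members. Hence $p+u_i$, and therefore $q_i$, has two $I$-persistent members. Likewise, $q_i$ has two $I'$-persistent members. In particular $g_i$ is $I$-persistent, and by (\ref{eq:swap}) it is $H$-persistent. So $q_i$ has at least one $H$-persistent member.

\emph{Case 1: some $q_i$ has two $H$-persistent members.} Then $(\rho_i,q_i,H,H)$ is a bridge. It covers all later $\rho_j$, with $b=w_{ij}$.

\emph{Case 2: every $q_j$ has exactly one $H$-persistent member $n_j$.} Passing to a further subsequence, we may assume that each coordinate of $n_j$ is constant or strictly increasing. Let $D$ be the set of increasing coordinates, and put $b_{ij}=n_j-n_i\in\N^D$. We first show that for some $i$,
\begin{equation}\label{eq:dir}
g_i+b_{ij}\approx g_j\qquad\text{for all }j>i .
\end{equation}

Let $h$ be the characteristic vector of $H$. Write $v\sim v'$ if $v+kh\approx v'+kh$ for some $k$. This congruence is finitely generated, so a single value $k_0$ works for all its pairs. For large $k$, the only live member of $q_j+kh$ is $n_j+kh$. The derivation of this configuration from $g_j+kh$ then contains no split, so $g_j\sim n_j$. It follows that
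\[
g_i+b_{ij}\ \sim\ n_j\ \sim\ g_i+w_{ij}.
\]
Choose $i$ with $g_i\ge g_1+2k_0w_{12}$. By (\ref{eq:swap}), $g_i\approx v+k_0h$ for some $v$. By the definition of $\sim$, we get $v+b_{ij}\sim v+w_{ij}$. By the choice of $k_0$, this means $v+k_0h+b_{ij}\approx v+k_0h+w_{ij}$, which proves (\ref{eq:dir}).

We now verify (B2) for $J=I\cup D$. The member $n_i$ is $J$-persistent, because all $n_i+b_{ij}=n_j$ are $H$-persistent. By (\ref{eq:dir}), $\alpha(q_i+b_{ij})=q_j$. The member $n_j$ of $q_i+b_{ij}$ is irreducible and contributes only itself to $q_j$. But $q_j$ has two $I$-persistent members. So $m+b_{ij}$ is $I$-persistent for another member $m$ of $q_i$. One such $m$ serves for infinitely many $j$, and it is $J$-persistent.

The same argument applies to $J'=I'\cup D$. Hence $(\rho_i,q_i,J,J')$ is a bridge. By (\ref{eq:swap}) and (\ref{eq:dir}), it covers all later $\rho_j$, with $b=b_{ij}$.
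\end{proof}

\begin{theorem}[Decidability of Functionality]\label{thm:decide}
It is decidable whether a propositional \chrv\ program has exactly one answer to every query.
\end{theorem}
\begin{proof}
Reject the program if one of (C1)--(C4) fails. Otherwise every query has an answer, by Lemma~\ref{lem:conditions}. Search in parallel for a query with two answers and for finitely many bridges that cover all peaks. By Lemmas~\ref{lem:bsound} and~\ref{lem:bcomplete}, exactly one search succeeds.
\end{proof}

\subsection{Existence and Uniqueness in Isolation}

The following reductions use the forking zero test of Lincoln et al.\ \cite{LMSS92}.

\begin{proposition}
For propositional \chrv\ programs, it is undecidable whether every query has at least one answer, and it is undecidable whether every query has at most one answer.
\end{proposition}
\begin{proof}
Take a deterministic two-counter machine that starts in $q_0$ by clearing its counters. It halts from $q_0$ either for all counter values or for none, and it is undecidable which \cite{Min67}. We use a symbol $c$ for each counter. The \emph{control symbols} are the machine states, a symbol $z_c$ for each counter, and, in the second reduction, a symbol $start$.

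An increment becomes $q\Leftrightarrow q'\wedge c$. A conditional decrement with zero exit $q''$ becomes the two rules
\[
q\wedge c\Leftrightarrow q',\qquad q\Leftrightarrow q''\vee z_c .
\]
We add $k\wedge k'\Leftrightarrow\bot$ for all control symbols $k,k'$, equal or not. All other rules, including those below, either fail or preserve the number of control symbols in each branch. So states without a control symbol are irreducible, and states with several have only the answer $\varepsilon$. It remains to consider states with one control symbol.

\emph{At least one answer.} Add $z_c\wedge c\Leftrightarrow q_0$, and $q\Leftrightarrow q_0$ for all non-halting $q$. If the machine halts, a faithful simulation from $q_0$ yields an answer, and every reducible state can step to $q_0$. Suppose it does not halt. Call a state \emph{bad} if it contains some $z_c\wedge c$ or encodes a machine configuration that runs forever. Bad states are reducible, and every step from a bad state has a bad member. So $q_0$ has no answer.

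\emph{At most one answer.} Add instead $z_c\wedge c\Leftrightarrow z_c\wedge c$, $start\Leftrightarrow q_0$ and $start\Leftrightarrow\bot$. A wrong zero guess now leaves a member that is reducible forever. So a state without $start$ has at most one answer. For a machine state, this is the non-empty result of a halting faithful simulation. A state with $start$ has the answer $\varepsilon$, and it has a second answer exactly if the machine halts.
\end{proof}

\section{Application}\label{sec:app}

In this section, we apply our results to programs that are not themselves unary or propositional.

\subsection{Elimination of Auxiliary Constraints}

Proposition~\ref{prop:sound} and Theorem~\ref{thm:basis} together give the following.

\begin{corollary}[Elimination]\label{cor:elim}
Let $\bbP$ be a confluent \chrv\ program over $(\Q,<)$ with numbers in $F$. It may use local variables and auxiliary symbols of any arity. For every interface of arity at most one, there is a determinate unary program whose answers to each query are exactly those answers of $\bbP$ that consist of queries.
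\end{corollary}

There is a counterpart for arbitrary constraint theories and terms. Let $X$ be a finite set of variable-free user-defined constraints, and call the conjunctions of its elements \emph{$X$-queries}. Read the elements of $X$ as nullary symbols. The first two axioms were derived in Proposition~\ref{prop:sound} without any assumption on $CT$. So those answers of a confluent program that consist of $X$-queries form a solver, and a finite propositional program computes them.

\subsection{Comparison of Programs}

The proof of Theorem~\ref{thm:basis} is not effective. For total solvers on a variable-free interface, Theorem~\ref{thm:decide} supplies the missing stopping criterion.

\begin{theorem}[Equivalence on an Interface]\label{thm:equiv}
Let $\bbP_1,\bbP_2$ be \chrv\ programs over a decidable constraint theory, and let $X$ be a finite set of variable-free user-defined constraints. Assume that both programs are confluent, and that in both every $X$-query has an answer consisting of $X$-queries. Then we can compute functional propositional programs over $X$ with the same answers to $X$-queries. Moreover, we can decide whether $\bbP_1$ and $\bbP_2$ agree on all $X$-queries.
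\end{theorem}
\begin{proof}
Let $\alpha_i$ be the total solver that $\bbP_i$ defines on $X$-queries. It is computable by enumerating derivations. Let $\bbP_i^k$ consist of the rules $s\Leftrightarrow\alpha_i(s)$ for all unsolved $s$ with at most $k$ constraints. Take $k$ at least as large as every head of $\bbP_i$. Every unsolved query then contains an unsolved query of size at most $k$, namely the constraints matched by a head. So the irreducible states of $\bbP_i^k$ are the solved ones. By Lemma~\ref{lem:rules}, the only possible answer of $\bbP_i^k$ to $s$ is $\alpha_i(s)$.

By Lemma~\ref{lem:derive}, both $\bbP_1^k$ and $\bbP_2^k$ are functional for all large $k$. By Theorem~\ref{thm:decide}, we can find such a $k$. Then $\bbP_i^k$ computes $\alpha_i$, so $\alpha_1=\alpha_2$ exactly if $\bbP_1^k=\bbP_2^k$.
\end{proof}

\begin{example}
Let $X=\{a,b\}$, and let $h$ be auxiliary. Both programs contain
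\[
a\wedge a\Leftrightarrow h,\qquad b\wedge b\Leftrightarrow h,\qquad h\Leftrightarrow a\wedge b .
\]
In addition, $\bbP_1$ rewrites $h\wedge a$ and $h\wedge b$ to $\bot$, whereas $\bbP_2$ rewrites them to $h$. The first program computes the solver of Example~\ref{ex:loop}. The second maps every $X$-query with at least two constraints to $a\wedge b$. The programs agree on all $X$-queries up to the size of their heads and differ on $a\wedge a\wedge b$. The procedure does not stop at $k=2$, since the programs $\bbP_i^2$ are not functional.
\end{example}

\section{Related Work}\label{sec:related}

The operational semantics that we use, and the distinction between equivalence and congruence, are due to Betz and Fr\"uhwirth \cite{BF10}. That confluent CHR programs are incremental is well known \cite{Fru09}. Our axioms resemble the description of determinate concurrent constraint programs by closure operators \cite{SRP91}, where constraints are neither consumed nor counted. Apt and Monfroy \cite{AM01} and Abdennadher and Rigotti \cite{AR05} generate rules from tables or logic programs that define the constraints. Theorem~\ref{thm:basis} assumes no finite description of the solver.

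Confluence is decidable for terminating CHR programs \cite{AFM99}, and so is operational equivalence for terminating confluent ones \cite{AF99}. Haemmerl\'e \cite{Hae12} gives sufficient criteria for confluence without termination. Verma et al.\ \cite{VRL01} decide confluence of commutative semi-Thue systems, which correspond to propositional CHR without disjunction. With disjunction, the existence of an answer becomes undecidable \cite{LMSS92}. Our bridges adapt the method of joining peaks modulo an equivalence \cite{Hue80}.

Algebraically, propositional configurations are polynomials with natural coefficients. The closest finiteness results are R\'edei's theorem \cite{Red65} and the basis theorems for polynomial ideals up to symmetry, due to Cohen \cite{Coh67}, Aschenbrenner and Hillar \cite{AH07}, and Ghosh and Lasota \cite{GL24}. The latter also rest on well-quasi-orders, and cycles are the standard obstacle to them in higher arity. These results provide generating equations, which may be applied in both directions and, for ideals, with subtraction. A \chrv\ derivation can do neither. Without subtraction, no general basis theorem holds: polynomial semirings over $\N$ and over the Booleans have congruences that are not finitely generated \cite{BCM13,Sen25}.

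Two devices in Sect.~\ref{sec:basis} are borrowed. The comparison of differences by sign and size is the one behind Graver bases \cite{Gra75}. The profiles in Lemma~\ref{lem:double} are those of Simon's congruence \cite{Sim75}.

\section{Conclusion}\label{sec:conclusion}

Our first contribution is an exact description of the answer functions of determinate unary \chrv\ programs: they are the solvers of Def.~\ref{def:solver}. Computability and a finite set of rules both follow from these axioms. The description depends on counting branches, and it breaks down modulo equivalence in linear logic.

Our second contribution is a decision procedure for the propositional programs that have exactly one answer to every query. By the first result, this decidable class expresses all total propositional solvers, whereas terminating programs do not. The procedure also makes the elimination of auxiliary constraints effective for confluent programs that are total on a finite variable-free interface.

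We have not treated answers with local variables, and our decision procedure comes with no complexity bound. We do not know whether functionality remains decidable for all unary programs.

\end{document}
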